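# Bandit Multiclass Linear Classification: Weak Separability Is Harder Than Strong Separability for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Beygelzimer et al. (2019) distinguish *strong* (one-versus-rest) from *weak* (argmax) linear separability in online classification with bandit feedback. Their efficient algorithms have very different guarantees under the two conditions, but the best mistake bounds known without limits on computation are the same. We ask whether the weak condition is harder for reasons other than running time, and show that for deterministic algorithms it is. Let there be $K$ classes in $\mathbb R^d$ with margin $\gamma$.

1. Under strong separability, a deterministic algorithm makes $O(Kd^2\log^2K\,\log(1/\gamma))$ mistakes, plus a term independent of $\gamma$.
2. Under weak separability, for $K\ge4$, $d\ge16$ and small $\gamma$, every deterministic algorithm can be forced to make $\Omega(K^{2-24/d}\,d\log(1/\gamma)/\log K)$ mistakes.

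For $\log K\le d\le K$ and $\gamma\to0$, both bounds are tight up to powers of $\log K$.

## 1 Introduction

We consider online multiclass linear classification with bandit feedback (Kakade et al., 2008), in which the learner is told only whether each prediction was right. We write $[K]=\{1,\dots,K\}$, and $\log$ is the binary logarithm.

> **Protocol 1.** For $t=1,2,\dots$:
> 1. The adversary picks $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and $y_t\in[K]$, and shows $x_t$.
> 2. The learner predicts $\hat y_t\in[K]$.
> 3. The learner is told whether $\hat y_t=y_t$.

Beygelzimer et al. (2019) study two assumptions on the examples. Under weak separability, the correct class has the largest of $K$ linear scores. Under strong separability, it is the only class with a positive score. Their efficient algorithms have a mistake bound of $O(K/\gamma^2)$ in the strong case and a superpolynomial bound in the weak case.

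If running time is ignored, the known bounds no longer tell the two cases apart. In high dimension, for $K\le1/\gamma^2$, the optimal bound is $K/\gamma^2$ up to a factor $O(\log K)$ in both. For small margins, the best upper bound in both is the halving bound $O(K^2d\log(1/\gamma))$. Is the difference between the two notions purely computational?

For deterministic algorithms it is not. The table shows the optimal number of mistakes divided by $\log(1/\gamma)$, as $\gamma\to0$. It assumes $\max\{16,\log K\}\le d\le K$ and omits powers of $\log K$.

| | Previously known | This paper |
|---|---|---|
| Strong separability | between $Kd$ and $K^2d$ | $Kd^2$ |
| Weak separability | between $Kd$ and $K^2d$ | $K^2d$ |

Thus halving is nearly optimal among deterministic algorithms in the weak case, while in the strong case it can be improved by a factor of about $K/d$. A gap of $K^{1-\varepsilon}$ already appears in constant dimension, with $\log(1/\gamma)$ polynomial in $K$.

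The gap comes from what it takes to verify a label. In the strong case, one weight vector suffices. We use this in Section 4 to compress the labels of any adversary that keeps the learner uncertain among many classes. In the weak case, a rarely used class can override the usual winner. In Section 5, many competing explanations of the data share one pool of such classes, and a deterministic learner must refute each explanation separately.

The algorithm behind our upper bound is the minimax algorithm, which is not efficient. Our lower bound for the weak case applies only to deterministic algorithms, and we claim no separation for randomized ones.

## 2 Related work

For general classes, Auer and Long (1999) showed that bandit feedback increases the optimal deterministic mistake bound by a factor of $O(K\log K)$. Daniely et al. (2015) characterized this bound by the bandit Littlestone dimension. Our results estimate that dimension for the two kinds of linear separability. Filmus et al. (2024) compare deterministic and randomized learners for general classes.

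For linear classifiers, the halving bound is due to Kakade et al. (2008). The closest work is that of Daniely and Helbertal (2013). For weak separability, they give a deterministic algorithm with $O(K\log K/\gamma^2)$ mistakes, and a lower bound of $\Omega(K^2d)$ when $\gamma^{-2}\ge K^3d$. That lower bound does not grow as the margin shrinks. The entry $Kd$ in the table comes from binary search and holds even with full information.

Beygelzimer et al. (2019) prove an $\Omega(K/\gamma^2)$ lower bound for strong separability in high dimension. Fakcharoenphol and Prompak (2019) extend their kernel method to grouped classes.

Our proofs borrow several ideas:

- Determinant potentials are standard in online learning (Cesa-Bianchi et al., 2005).
- Inferring signs from comparisons of inner products is central to Kane et al. (2017).
- Russo and Van Roy (2016) analyze probability matching through mutual information, and Blum and Mansour (2007) choose actions from a stationary distribution.
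- Counting configurations through the signs of minors goes back to Goodman and Pollack (1986).
- Our choice of scale is the pigeonhole argument familiar from regularity lemmas.
- Our matching lemma is the usual expansion argument for multiple-choice hashing (Fotakis et al., 2005).

## 3 Linear separability and mistake trees

**Definition 1** (Linear separability; Beygelzimer et al., 2019). Consider examples $(x_t,y_t)$ and vectors $w_1,\dots,w_K$ with $\sum_j\|w_j\|^2\le1$. The vectors separate the examples *weakly with margin $\gamma$* if
$$\langle w_{y_t},x_t\rangle\ge\langle w_j,x_t\rangle+\gamma\qquad\text{for all $t$ and all }j\ne y_t.$$
They separate the examples *strongly with margin $\gamma$* if
$$\langle w_{y_t},x_t\rangle\ge\gamma/2\quad\text{and}\quad\langle w_j,x_t\rangle\le-\gamma/2\qquad\text{for all $t$ and all }j\ne y_t.$$

Throughout, $K\ge2$ and $0<\gamma\le1$. Let $M_{\rm w}=M_{\rm w}(K,d,\gamma)$ be the smallest worst-case number of mistakes of a deterministic algorithm on weakly separable sequences of arbitrary length. Define $M_{\rm s}$ likewise for strong separability. Clearly $M_{\rm s}\le M_{\rm w}$.

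**Definition 2** (Mistake tree). A *weak mistake tree of depth $N$* assigns to every string of guesses $g\in[K]^N$ a sequence $(x_t,y_t)_{t\le N}$, with $\|x_t\|\le1$, such that:

1. $x_t$ depends only on $g_{<t}=(g_1,\dots,g_{t-1})$;
2. $y_t\ne g_t$ for every $t$;
3. the sequence is weakly separable with margin $\gamma$.

*Strong* mistake trees are defined in the same way. Note that $y_t$ may depend on all of $g$.

The next two facts are known (Daniely et al., 2015; Kakade et al., 2008). Appendix A proves them in the form we use.

**Lemma 3** (Trees and mistakes). *$M_{\rm w}\ge N$ if and only if there is a weak mistake tree of depth $N$. The same holds for $M_{\rm s}$ and strong trees.*

**Lemma 4** (Halving). *$M_{\rm w}\le K^2d\ln(5/\gamma)$.*

## 4 Mistake bounds for strongly linearly separable data

The following theorem is our main technical result. All hidden constants are absolute.

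**Theorem 5** (Mistake upper bound). *For every integer $1\le L\le\lceil\log K\rceil$,*
$$M_{\rm s}\le O\big(K^{1+4/L}\,d^2\log^2K\,\log(2/\gamma)\big)+(Kd)^{O(L)}.$$
*In particular, $M_{\rm s}\le O(Kd^2\log^2K\,\log(2/\gamma))+(Kd)^{O(\log K)}$.*

For small $\gamma$, the better of Theorem 5 and Lemma 4 is optimal up to powers of $\log K$. The matching lower bound is proved in Appendix D.

**Theorem 6** (Mistake lower bound). *If $d\ge9$ and $\gamma\le(Kd)^{-48}$, then*
$$M_{\rm s}=\Omega\big(Kd\min\{K,d\}\log(1/\gamma)/\log K\big).$$

### 4.1 Proof of Theorem 5

**Overview.** We walk down a strong mistake tree at random. The final labels avoid all our guesses, so a message from which they can be read round by round carries information about the guesses. If the label is spread over $m$ classes, this is about $1/m$ bits per round.

On the other hand, with $b\approx\log(1/\gamma)$, the weight vectors have about $Kdb$ bits of precision in total. After a fixed setup cost, $O(d\Delta)$ bits specify the inner products of one point with *all* the vectors to $\Delta$ significant bits. If we send these only when about $m$ vectors gain precision, we spend $O(Kd^2b/m)$ bits. Comparing the two estimates cancels $m$.

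To know which vectors would gain, we need rough magnitudes of the inner products. These magnitudes may themselves reveal the labels. We deal with this by choosing their accuracy carefully and by describing many leaves of the tree at once.

**Parameters.** Let $C_0$ be a large absolute integer. Let $u$ be the least integer with $u\ge(Kd)^{C_0}$ and $u^{2L+2}\ge\log(2/\gamma)$. Put
$$b=u^{2L+2},\qquad \ell=\lceil\log(4K)\rceil,\qquad \Gamma=e^4K^{4/L},\qquad R=128\,\ell K^2.$$
Since $(u/(u-1))^{2L+2}\le3$, we have $b\le3\log(2/\gamma)+(Kd)^{O(L)}$. It therefore suffices to show that $a=\lfloor M_{\rm s}/b\rfloor$ satisfies
$$a=O(Kd^2\ell^2\Gamma).\tag{1}$$

Assume $a\ge1$. By Lemma 4, $a\le2K^2d$. Fix a strong tree of depth $N=ab$, and fix separating vectors $w_1,\dots,w_K$ for each leaf $g$. At every leaf, $2^{-b}\le|\langle w_j,x_t\rangle|\le1$ for all $j,t$.

We write $\Xi$ for any quantity bounded by $(Kd\log u)^{O(1)}$, with an exponent independent of $C_0$. Examples are $R$ and $\log N$. By increasing $C_0$ we can make any such $\Xi/u$ smaller than any fixed power of $1/(Kd)$. In particular, we may assume
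$$2^u\ge8(N+d+RK).\tag{2}$$

**Two lemmas.** Let $u\le\Delta\le b$ be an integer and $\lambda=2^\Delta$. If $2^{-b}\le|v|\le1$, the *exponent* of $v$ is the integer $n$ with $2^{-n-1}<|v|\le2^{-n}$. Define
$$\Theta=\{\pm i\,2^{-n}\lambda^{-4}: i\in\{0,\dots,\lambda^4\},\ n\in\{0,\dots,b\}\}.$$
By (2), $|\Theta|\le\lambda^5$. The *rounding* of a real $v$ is $\operatorname{rd}(v)=(\operatorname{sign}(v-\theta))_{\theta\in\Theta}$. When $2^{-b}\le|v|\le1$, it determines the sign and exponent of $v$. If $|v|\le1$ and $\operatorname{rd}(v')=\operatorname{rd}(v)$, then
$$|v'-v|\le\lambda^{-4},\qquad\text{and}\qquad|v'-v|\le2|v|\lambda^{-4}\ \text{ if }|v|\ge2^{-b}.\tag{3}$$

Both lemmas below are proved in Appendix B.

**Lemma 7** (Estimating magnitudes). *Let $w,x_1,\dots,x_N$ lie in the unit ball, with $|\langle w,x_t\rangle|\ge2^{-b}$. There is a fixed online procedure that reads each $x_t$ and the exponent $n_t$ of $\langle w,x_t\rangle$, and writes a* record *$(t,n_t)$ in at most $2bd/\Delta$ rounds. From $x_1,\dots,x_t$ and the records up to round $t$, one can compute $\omega_t$ such that*
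$$\omega_t/(2\lambda)<|\langle w,x_t\rangle|\le\lambda\,\omega_t.$$

**Lemma 8** (Counting roundings). *Let $n\le\lambda$. Define the* dictionary *of $v_1,\dots,v_n\in\mathbb R^d$ as the set*
$$\big\{(\operatorname{rd}\langle v_1,z\rangle,\dots,\operatorname{rd}\langle v_n,z\rangle):z\in\mathbb R^d\big\}.$$

1. *Every dictionary has at most $\lambda^{O(d)}$ entries.*
2. *As $v_1,\dots,v_n$ vary, at most $\lambda^{O(nd^2)}$ dictionaries occur.*

**Step 1: A random leaf.** We define a distribution on $g$ from the leaves upward. Fix $g_{<t}$, and suppose the law of the continuation has been defined for each value of $g_t$. Let $P_{ij}$ be the probability that $y_t=j$ when $g_t=i$. Draw $g_t$ from a stationary distribution $q_t$ of the stochastic matrix $P$. Then
$$\Pr[g_t=j\mid g_{<t}]=q_t(j)=\Pr[y_t=j\mid g_{<t}].\tag{4}$$
The examples and weight vectors are now random variables. Let $\tau$ be uniform on $[N]$ and independent of everything else.

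**Step 2: Choosing a scale.** For $k=0,\dots,L$, let $\Delta_k=u^{2(L-k)+1}$. Let $Z_k$ consist of all records of Lemma 7 for $w_1,\dots,w_K$ at the scales $\Delta_0,\dots,\Delta_k$. Each record takes $\Xi$ bits, so the entropy of $Z_k$ satisfies
$$H(Z_k)\le\Xi\,b/\Delta_k.\tag{5}$$

Put $p_t^k(j)=\Pr[y_t=j\mid g_{<t},Z_k]$. The numbers $\mathbf E[-\ln p_\tau^k(y_\tau)]$ lie in $[0,\ln K]$. Hence for some $k\in[L]$, which we now fix, the ratio $Q=p_\tau^k(y_\tau)/p_\tau^{k-1}(y_\tau)$ satisfies $\mathbf E\ln Q\le(\ln K)/L$.

Conditioning on $(\tau,g_{<\tau},Z_k)$ gives $\mathbf E[1/Q]\le1$. Since $\max\{\ln Q,0\}\le\ln Q+1/Q$, Markov's inequality yields $\Pr[Q>\Gamma]\le1/4$. Also $\Pr[p_\tau^{k-1}(y_\tau)\le1/(4K)]\le1/4$. Covering $(1/(4K),1]$ by $\ell$ dyadic intervals, we find a power of two $m<4K$ with
$$\Pr\Big[p_\tau^{k-1}(y_\tau)>\frac1{2m}\ \text{ and }\ p_\tau^k(y_\tau)\le\frac\Gamma m\Big]\ge\frac1{2\ell}.\tag{6}$$

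From now on $\Delta=\Delta_k$ and $\lambda=2^\Delta$. Let $\omega_{t,j}$ be the estimate of Lemma 7 for $w_j$ at this scale.

**Step 3: Anchors.** Put $\eta=m/(4\ell\Gamma)$, and write $\|x\|_B^2=x^\top Bx$. We designate some rounds as *anchors*, by induction on $t$. Let
$$B_{t,j}=I+\sum_{\text{anchors }t'<t}\frac{x_{t'}x_{t'}^\top}{\omega_{t',j}^2},\qquad U_t=\big\{j:\|x_t\|_{B_{t,j}^{-1}}>\lambda\,\omega_{t,j}\big\}.$$
Round $t$ is an anchor if $\mathbf E[\,|U_t|\mid g_{<t}]\ge\eta$. Thus $g_{<t}$ determines which rounds up to $t$ are anchors, and $(g_{<t},Z_k)$ determines $U_t$.

*Anchors are rare.* We have $\omega_{t,j}\ge2^{-b}/\lambda\ge4^{-b}$, so $\det B_{N+1,j}\le(1+N16^b)^d\le2^{6bd}$. An anchor with $j\in U_t$ multiplies $\det B_{t,j}$ by more than $\lambda^2$. Each class therefore lies in $U_t$ at no more than $3bd/\Delta$ anchors. Summing over classes and taking expectations,
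$$\mathbf E[\text{number of anchors}]\le\frac{3Kbd}{\Delta\eta}.\tag{7}$$

*Signs outside $U_t$ can be recovered.* Let $j\notin U_t$. Suppose that $w'$ and $w_j$ have the same rounded coordinates, and the same rounded inner products with the points of all anchors before $t$. By (3), Lemma 7 and (2),
$$\|w'-w_j\|_{B_{t,j}}^2\le d\lambda^{-8}+4N\lambda^{-6}\le\lambda^{-4}/4.$$
The Cauchy–Schwarz inequality gives
$$|\langle w'-w_j,x_t\rangle|\le\omega_{t,j}/(2\lambda)<|\langle w_j,x_t\rangle|.\tag{8}$$
So $w'$ and $w_j$ have the same sign on $x_t$.

*Many labels are recovered.* Set $c_t=y_t$ if $t$ is an anchor or $y_t\notin U_t$, and $c_t=0$ otherwise. If $t$ is not an anchor, conditioning further on $Z_k$ shows that
$$\Pr\big[y_t\in U_t,\ p_t^k(y_t)\le\Gamma/m\ \big|\ g_{<t}\big]\le\frac\Gamma m\,\mathbf E[\,|U_t|\mid g_{<t}]\le\frac1{4\ell}.$$
Combining this with (6), and setting $p_t^{k-1}(0)=0$, we obtain
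$$\mathbf E\,p_\tau^{k-1}(c_\tau)\ge\frac1{8\ell m}.\tag{9}$$

**Step 4: Sets that the guesses avoid.** Divide $[N]$ into $J=b/(u\Delta)$ consecutive windows of length $au\Delta$. For each window $(s,s']$, draw leaves $g^1,\dots,g^R$ from the law of $g$ given $g_{\le s'}$. Given $g_{\le s'}$, these are independent of each other and of $g$.

For $t$ in the window, let $c_t^r$ be the value of $c_t$ at $g^r$, and put
$$S_t=\{c_t^1,\dots,c_t^R\}\setminus\{0\}.$$
All these leaves have the guess $g_t$ in round $t$, so $g_t\notin S_t$. We show that $q_t(S_t)$ is nevertheless large on average.

The variables $c_t,c_t^1,\dots,c_t^R$ are exchangeable. At most $K$ of them take a nonzero value that no other takes. Hence $\Pr[c_t\notin S_t\cup\{0\}]\le K/(R+1)$, and (9) gives
$$\mathbf E\,p_\tau^{k-1}(S_\tau)\ge\frac1{8\ell m}-\frac K{R+1}.$$

Let $\nu_t$ be the law of $Z_{k-1}$ given $g_{\le t}$. By (4), $q_t$ is the average of $p_t^{k-1}$ over $Z_{k-1}\sim\nu_{t-1}$. Given $g_{\le s'}$ and $S_t$, the law of $Z_{k-1}$ is $\nu_{s'}$. Therefore
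$$\mathbf E\,p_t^{k-1}(S_t)\le\mathbf E\,q_t(S_t)+\mathbf E\operatorname{TV}(\nu_{s'},\nu_{t-1}),$$
where TV is total variation distance. By Pinsker's inequality,
$$\mathbf E\operatorname{TV}(\nu_{s'},\nu_{t-1})^2\le H(Z_{k-1}\mid g_{<t})-H(Z_{k-1}\mid g_{\le s'})\le H(Z_{k-1}\mid g_{\le s})-H(Z_{k-1}\mid g_{\le s'}).$$
The last expression telescopes over windows. Its average is at most $H(Z_{k-1})/J$, which is at most $\Xi/u$ by (5), because $\Delta_{k-1}=u^2\Delta$. We conclude that
$$\mathbf E\,q_\tau(S_\tau)\ge\frac1{8\ell m}-\frac K{R+1}-\sqrt{\Xi/u}.\tag{10}$$

**Step 5: A short description of the sets.** Fix a window $(s,s']$ and consider the $RK$ weight vectors of $g^1,\dots,g^R$. We compose a message $Y$ for a reader who knows the tree, its distribution and $g_{\le s}$. It has four parts.

- (a) For each vector, its rounded coordinates and its rounded inner products with $x_1,\dots,x_s$. By Lemma 8(1), applied to the standard basis and these points, this takes $O(d\Delta)$ bits per vector.
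- (b) For each vector, its records at scale $\Delta$ that fall in the window. Each takes $\Xi$ bits.
- (c) The dictionary of the $RK$ vectors. By Lemma 8(2), this takes $O(RKd^2\Delta)$ bits.
- (d) For each anchor $t$ in the window, in order, the index of the dictionary entry produced by $z=x_t$. By Lemma 8(1), each takes $O(d\Delta)$ bits.

A further $\Xi$ bits for the lengths of the lists make the message prefix-free.

For $t$ in the window, $Y$ and $g_{<t}$ determine $S_t$. Indeed, $g_{<t}$ gives the points and anchors up to round $t$. Part (a) gives the exponents, and hence the records, before the window. With part (b), the reader can compute $U_t$ for each $g^r$. Parts (a), (c) and (d) give the roundings at all anchors up to $t$.

If $t$ is an anchor, the reader thus knows all signs on $x_t$. Otherwise, by (8), it knows the signs of the classes outside $U_t$. By strong separability, $c_t^r$ is the class whose sign is known to be positive, or $0$ if there is none.

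Given $(Y,g_{<t})$, the guess $g_t$ lies outside the known set $S_t$. Its conditional law therefore has relative entropy at least $-\log(1-q_t(S_t))\ge q_t(S_t)$ with respect to $q_t$. By the chain rule,
$$\sum_{s<t\le s'}\mathbf E\,q_t(S_t)\le\sum_{s<t\le s'}I(Y;g_t\mid g_{<t})\le H(Y\mid g_{\le s})\le\mathbf E[\text{length of }Y].$$

We sum the expected lengths over all windows. Parts (a) and (c) and the list lengths contribute $J\,\Xi\Delta=\Xi b/u$. Each $g^r$ has the same law as $g$, so part (b) contributes $\Xi b/\Delta\le\Xi b/u$. By (7), part (d) contributes $O(Kd^2b/\eta)$. Dividing by $N=ab$,
$$\mathbf E\,q_\tau(S_\tau)\le\frac\Xi u+O\Big(\frac{Kd^2\ell\,\Gamma}{am}\Big).\tag{11}$$

Since $m<4K$, we have $K/(R+1)\le1/(32\ell m)$. For large $C_0$, the terms involving $\Xi/u$ in (10) and (11) also sum to at most $1/(32\ell m)$. Hence
$$\frac1{16\ell m}\le O\Big(\frac{Kd^2\ell\,\Gamma}{am}\Big),$$
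which is (1). ∎

## 5 Mistake bounds for weakly linearly separable data

In Step 5 the reader recognizes a label from one weight vector, without knowing the scores of the classes in $U_t$. Weak separability does not allow this, and the conclusion of Theorem 5 fails for it.

**Theorem 9** (Mistake lower bound). *If $K\ge4$, $d\ge16$ and $\gamma\le(Kd)^{-48}$, then*
$$M_{\rm w}=\Omega\big(K^{2-24/d}\,d\log(1/\gamma)/\log K\big).$$

**Corollary 10** (Weak versus strong separability).

1. *Let $K\ge4$, $d\ge\max\{16,\log K\}$ and $\log(1/\gamma)\ge(Kd)^{C\log K}$, where $C$ is a large absolute constant. Up to powers of $\log K$,*
$$M_{\rm w}\asymp K^2d\log(1/\gamma),\qquad M_{\rm s}\asymp Kd\min\{K,d\}\log(1/\gamma).$$
2. *For each $\varepsilon\in(0,1)$ there are constants $d$ and $C$ such that $M_{\rm w}\ge K^{1-\varepsilon}M_{\rm s}$ for all large $K$ and all $\gamma\le2^{-K^C}$.*

Part 1 combines Lemma 4 with Theorems 5, 6 and 9. For part 2, take $d=\lceil100/\varepsilon\rceil$ and $L=\lceil16/\varepsilon\rceil$ in Theorems 5 and 9.

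We do not know whether the loss $K^{O(1/d)}$ in Theorem 9 is necessary in fixed dimension. We also do not know whether the quasipolynomial additive term in Theorem 5 can be made polynomial at no cost in the leading term.

### 5.1 Proof of Theorem 9

**Overview.** We use $A=\lfloor K/2\rfloor$ *main* classes and at most $A$ *escape* classes. The adversary works in phases of nearly $K^2$ rounds. After each phase, it gives the phase's points the main label that was guessed least often. The few points on which that label was guessed are handed to distinct escape classes.

Each class records its part in the phase in $O(\log K)$ further bits of three of its weights. This allows about $d\log(1/\gamma)/\log K$ phases.

**Escape classes.** The main classes are $1,\dots,A$. Let $c=\min\{\lfloor d/8\rfloor,A\}\ge2$. From the other classes, form $c$ disjoint families of $\lfloor A/c\rfloor$ escape classes. Their total number $G$ satisfies $A/2\le G\le A$. Put
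$$s=\max\big\{1,\lfloor G(16A)^{-1/(c-1)}\rfloor\big\},\qquad n=As\le K^2.$$
Either $c-1\ge d/24$, or $c=A$ and $A^{1/(c-1)}\le2$. In both cases $n=\Omega(K^{2-24/d})$.

A phase has $n$ rounds, which we call *slots*. The next lemma is proved in Appendix C.

**Lemma 11** (Matching). *One can assign to each slot $t\in[n]$ a class $\phi_f(t)$ from each family $f\in[c]$ so that every set of at most $s$ slots can be matched to distinct classes, with each slot matched to a class assigned to it.*

**Registers.** Let $\rho=4K^4$ and $h=\lfloor\log(1/\gamma)/(48\log K)\rfloor\ge1$. For $t,t'\in\{0,\dots,K^2\}$, define
$$\alpha(t)=(t^2,t,1),\qquad\beta(t')=(-2,\,4t',\,1-2t'^2).$$
Then $\langle\alpha(t),\beta(t')\rangle=1-2(t-t')^2$. This equals $1$ if $t=t'$ and lies in $[-2K^4,-1]$ otherwise.

The *register* with digits $\delta_1,\dots,\delta_h\in\{0,\dots,K^2\}$ is
$$v=\sum_{p=1}^h\rho^{h-p}\beta(\delta_p)\in\mathbb Z^3.$$
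Write $v_{<p}$ for the sum of the first $p-1$ terms. Since $2K^4/(\rho-1)<1$, the leading term of $\langle v-v_{<p},\alpha(t)\rangle$ decides its sign:
$$\langle v-v_{<p},\alpha(t)\rangle\ge1\ \text{ if }t=\delta_p,\qquad\langle v-v_{<p},\alpha(t)\rangle\le-1\ \text{ otherwise}.\tag{12}$$
For any sum of some of the terms of $v$, the entries and the inner product with $\alpha(t)$ are less than $\rho^h$ in absolute value.

**The labels.** Let $D=\lfloor d/6\rfloor-1\ge1$. For each $k\in[D]$ there is one main register $v^k$, and one register $v^{i,k}$ for every escape class $i$. Phases are indexed by $(k,p)\in[D]\times[h]$ in lexicographic order. Phase $(k,p)$ sets digit $p$ of the registers with index $k$, as follows.

After the $n=As$ guesses of the phase, choose a main class $a^*$ that was guessed at most $s$ times. Using Lemma 11, match the slots in which it was guessed to escape classes. A matched slot gets its escape class as label, and every other slot gets $a^*$. No label equals the corresponding guess.

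Digit $p$ of $v^k$ is $a^*$. Digit $p$ of $v^{i,k}$ is the slot matched to $i$, or $0$ if there is none.

**The points.** The point in slot $t$ of phase $(k,p)$ consists of:

- blocks $\xi_1,\dots,\xi_D\in\mathbb Z^3$, with $\xi_k=\alpha(t)$ and the others zero;
- the block $\zeta=v^k_{<p}$;
- for each family $f$, the block $\sigma_f=\alpha(\phi_f(t))$ and the number $z_f=\langle v^{\phi_f(t),k}_{<p},\alpha(t)\rangle$.

It has $3D+3+4c\le d$ coordinates, which we pad with zeros. It depends only on guesses from earlier phases.

**The weights.** We give each weight vector as a linear function of the point. Unused classes have score $0$. Main class $a$ has score
$$\sum_{k'}\langle v^{k'},\alpha(a)\rangle(\xi_{k'})_3-\langle\zeta,\alpha(a)\rangle.$$
Escape class $i$ in family $f$ has score
$$\rho^h\Big[\sum_{k'}\langle v^{i,k'},\xi_{k'}\rangle-z_f+\rho^h\big(\langle\beta(i),\sigma_f\rangle-(\sigma_f)_3\big)\Big].$$

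Consider slot $t$ of phase $(k,p)$. Main class $a$ scores $\langle v^k-v^k_{<p},\alpha(a)\rangle<\rho^h$. By (12), this is positive exactly when $a=a^*$.

If $i\ne\phi_f(t)$, the last term in the bracket is at most $-2\rho^h$, so the score of $i$ is negative. If $i=\phi_f(t)$, the bracket equals $\langle v^{i,k}-v^{i,k}_{<p},\alpha(t)\rangle$. By (12), the score is then at least $\rho^h$ if $t$ is matched to $i$, and negative otherwise.

All scores are integers, so the assigned label beats every other class by at least $1$.

**Normalization.** The entries of the points are at most $\rho^h$ in absolute value, and those of the weights at most $\rho^{3h}$. Divide the points by $\sqrt d\,\rho^h$ and the weights by $\sqrt{Kd}\,\rho^{3h}$. The norm conditions now hold. Since $\rho\le K^6$, the margin is at least
$$\frac1{d\sqrt K\,\rho^{4h}}\ge\frac1{Kd\cdot K^{24h}}\ge\gamma.\tag{13}$$
We have built a weak mistake tree of depth $Dhn$, and Lemma 3 completes the proof. ∎

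## Appendix A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Given a tree and a deterministic algorithm, follow the algorithm's predictions down the tree and report a mistake in every round. The labels at the resulting leaf make this a valid run with $N$ mistakes.

Conversely, consider the $N$-round game in which the adversary plays $x_t$ and the learner plays $g_t$. The adversary wins if some separable labeling avoids all the guesses. A winning strategy for the adversary is a mistake tree. The game has finite length and perfect information, so if no tree exists, the learner has a winning strategy.

Run that strategy in Protocol 1, discarding every round in which the prediction was right. The retained rounds form a separable sequence whose labels avoid the guesses. Hence there are fewer than $N$ of them. ∎

*Proof of Lemma 4.* The unit ball of $\mathbb R^{Kd}$ has a $\gamma/2$-net of size at most $(5/\gamma)^{Kd}$. Moving a separator to its nearest net point changes each difference of scores by at most $\gamma/\sqrt2$. That net point therefore classifies all examples correctly.

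Predict by plurality vote among the surviving net points, each breaking its own ties by a fixed rule. After a mistake, delete those that voted for the prediction. This removes at least a $1/K$ fraction, so there are at most $K\cdot Kd\ln(5/\gamma)$ mistakes. ∎

## Appendix B. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Start with $V=I$. In round $t$, let $\sigma=\|x_t\|_{V^{-1}}$. If $2^{-n_t}<\sigma/\lambda$, write the record $(t,n_t)$, set $\omega_t=2^{-n_t}$, and add $4^{n_t}x_tx_t^\top$ to $V$. Otherwise set $\omega_t=\sigma$. The points and records so far determine $V$ and $\omega_t$.

Each record multiplies $\det V$ by $1+4^{n_t}\sigma^2>\lambda^2$. Since $\det V\le(1+N4^b)^d\le2^{4bd}$ throughout, there are at most $2bd/\Delta$ records.

In a round with a record, the bounds on $\omega_t$ are immediate. In any other round, $|\langle w,x_t\rangle|>2^{-n_t-1}\ge\sigma/(2\lambda)$. Moreover $w^\top Vw\le N+1$, so $|\langle w,x_t\rangle|\le\sqrt{N+1}\,\sigma\le\lambda\sigma$. ∎

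For Lemma 8 we use two standard results.

- **Sign patterns** (Warren, 1968; see Alon, 1995). If $r\ge v$, then $r$ real polynomials of degree at most $D\ge1$ in $v$ variables realize at most $(8eDr/v)^v$ patterns in $\{-,0,+\}^r$. Consequently the number is at most $(8eDr)^v$ for every $r\ge1$.
- **Minors determine sign vectors** (Björner et al., 1999, Chapter 3). The signs of the square minors of a real matrix $T$ determine the set of all vectors $\operatorname{sign}(Tz)$. This is the fact that a chirotope determines its covectors, applied to a maximal independent set of columns of $T$.

*Proof of Lemma 8.* A dictionary entry is a sign pattern of at most $n|\Theta|\le\lambda^6$ affine functions of $z\in\mathbb R^d$. This proves part 1.

For part 2, let $T$ have the rows $(v_i,-\theta)$ for $i\in[n]$ and $\theta\in\Theta$, followed by the row $(0,\dots,0,1)$. The dictionary consists of the vectors $\operatorname{sign}(Tz)$ whose last entry is positive, with that entry removed. It is therefore determined by the signs of the minors of $T$.

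There are $\lambda^{O(d)}$ minors. Each is a polynomial of degree at most $d\le\lambda$ in the $nd$ coordinates of $v_1,\dots,v_n$. They have at most $\lambda^{O(nd^2)}$ sign patterns. ∎

## Appendix C. Proof of Lemma 11

For $s=1$ any assignment works. Otherwise $A(s/G)^{c-1}\le1/16$. Choose all $\phi_f(t)$ independently and uniformly within their families.

By Hall's theorem, if the conclusion fails, then for some $j\le s$ there are $j$ slots whose assigned classes all lie in a set of $j$ escape classes. For a fixed slot and a fixed set of $j$ classes, the inequality of arithmetic and geometric means bounds the probability of containment by $(j/G)^c$. Since $n=As$ and $c\ge2$, the failure probability is at most
$$\sum_{j=1}^s\binom nj\binom Gj\Big(\frac jG\Big)^{cj}\le\sum_{j=1}^s\Big[e^2\,\frac nG\Big(\frac jG\Big)^{c-2}\Big]^j\le\sum_{j\ge1}\Big(\frac{e^2}{16}\Big)^j<1.\qquad∎$$

## Appendix D. Proof of Theorem 6

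We repeat the permutation game of Daniely and Helbertal (2013) at $h$ successive scales. Take $\alpha,\beta,\rho,h$ from Section 5.1. Let $D=\lfloor d/3\rfloor$ and $r=\min\{K,D\}\ge2$. Form $\lfloor K/r\rfloor$ groups of $r$ classes, and write $(i,j)$ for class $j$ of group $i$.

For every group $i$ and every $k\in[D]$, play phases $p=1,\dots,h$ in order. A phase has steps $s=1,\dots,r$. At step $s$, there are $r-s+1$ classes of the group not yet chosen in this phase. Present one point $r-s$ times, and then choose as its label one of these classes that was not guessed during the step.

Let $\delta_p^{i,j,k}\in[r]$ be the step at which $(i,j)$ is chosen. Put $v^{i,j,k}=\sum_p\rho^{h-p}\delta_p^{i,j,k}$, and write $v^{i,j,k}_{<p}$ for the sum of the first $p-1$ terms. The point at step $s$ is
$$(\alpha(i),\,e_k,\,z)\in\mathbb Z^3\times\mathbb Z^D\times\mathbb Z^r,$$
where $e_k$ is a standard basis vector. Here $z_j=0$ if $(i,j)$ was chosen earlier in the phase, and $z_j=v^{i,j,k}_{<p}+(s+1)\rho^{h-p}$ otherwise. The point has at most $d$ coordinates and depends only on earlier guesses.

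Since $\rho\ge r+1$, we have $0\le z_j\le\rho^h$. Moreover, $z_j>v^{i,j,k}$ exactly when $\delta_p^{i,j,k}=s$. Give class $(i',j)$ the score
$$2z_j-(2v^{i',j,k}+1)+\rho^h\big(\langle\beta(i'),\alpha(i)\rangle-1\big),$$
and give unused classes the score $-1$. These are linear functions of the point, because it contains $e_k$ and the third coordinate of $\alpha(i)$ is $1$.

If $i'\ne i$, the last term is at most $-2\rho^h$, so the score is at most $-1$. If $i'=i$, the score is at least $1$ for the chosen label and at most $-1$ for the other classes. The entry bounds used in (13) hold, so the normalized sequence is strongly separable with margin $\gamma$.

The resulting tree has depth
$$\lfloor K/r\rfloor\cdot D\cdot h\cdot\frac{r(r-1)}2=\Omega\big(Kd\min\{K,d\}\log(1/\gamma)/\log K\big),$$
and Lemma 3 applies. ∎
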